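\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\poly}{\operatorname{poly}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Completing Frozen Policies: A Short Regret Analysis under Linear $Q^\pi$ Realizability for Deterministic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Frozen Policy Iteration, the polynomial-time online reinforcement learning algorithm of Ke, Zhang and Wang. It applies when transitions are deterministic and every policy has a $Q$-function that is linear in $d$ known features up to error $\kappa$. We give a short proof of its regret bound $\widetilde O(\sqrt{d^2H^6T}+\sqrt d H^2T\kappa)$ over $T$ episodes of length $H$, for the same algorithm and under the same assumptions.

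The original analysis evaluates the learner's greedy policy, and its hardest part controls that policy at states the data do not cover. We evaluate instead the policy that plays the frozen action where there is one and the optimal action elsewhere. The data are equally valid for this policy, and it leaves nothing to prove at uncovered states. The only result we import is the standard self-normalized concentration inequality.
\end{abstract}

\section{Introduction}

A basic question in reinforcement learning (RL) is which assumptions on a feature map permit learning with polynomially many samples and in polynomial time. One natural candidate is linear $Q^\pi$ realizability, under which the features can represent the $Q$-function of each policy. Efficient algorithms are known when a simulator is available \citep{lattimore2020,yin2022,weisz2022}. Without a simulator, polynomially many samples still suffice \citep{weisz2023}, but the algorithm that shows this is not computationally efficient.

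For deterministic transitions, \citet{ke2026} obtained both kinds of efficiency with \emph{Frozen Policy Iteration} (FPI). Once the data cover all candidate actions at a state, FPI fixes its action there permanently, and it records only those returns that were collected along such frozen states. Their main result (Theorem~2 in their paper) bounds the regret of FPI by $\widetilde O(\sqrt{d^2H^6T}+\sqrt dH^2T\kappa)$, where $\widetilde O$ hides logarithmic factors.

The difficult step in their proof is to show that the greedy policy is nearly optimal when started from a frozen state. The optimal trajectory may leave the frozen set, and outside that set the estimates carry no guarantee. For each such state, they go back to its last frozen ancestor and expand the ancestor's feature vector in terms of the dataset. They then perturb a policy at the uncovered state, and transfer the expansion to the perturbed policies to conclude that all actions there have nearly the same value.

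In this paper, we show that this step can be dropped. FPI never plays its greedy policy at an unfrozen state, so the analysis is free to choose the actions there. Each recorded return is an on-policy sample for \emph{every} policy that agrees with the frozen actions. Among these policies we take the one that is optimal at all other states. It is nearly greedy on the frozen set and makes no mistake outside it, so a one-line recursion shows that it is nearly optimal. One such policy per accuracy level serves for the entire run, so we also do not need to track a sequence of changing policies. The rest is the usual analysis of an elimination algorithm for linear bandits.

\section{Related Work}

\paragraph{Frozen Policy Iteration.} The algorithm, its parameters and the theorem are due to \citet{ke2026}, and theirs is the only earlier proof we know. Table~\ref{table:compare} lines up the two arguments. The policy that we evaluate appears in the proof of their Lemma~20, under the name $\pi_0$. There it only steers trajectories for the perturbation argument, and is not the policy whose value is estimated.

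\paragraph{Auxiliary Policies under Linear $Q^\pi$ Realizability.} The observation that rollouts confined to a set of states evaluate all policies agreeing on that set is due to \citet[Section~4.1]{weisz2022}, who use it for planning with a simulator. It is the closest precedent for our argument. Policies that exist only in the analysis also occur in the virtual algorithm of \citet{yin2022} and in the witness policy of \citet{zheng2026} for offline RL. Our contribution is to see that completing the frozen actions by optimal ones replaces the whole analysis of uncovered states in FPI.

\paragraph{Elimination with Accuracy Levels.} Keeping one dataset per accuracy level goes back to \citet{auer2002} and \citet{chu2011}, and \citet{he2021} use it for Uniform-PAC bounds. Our determinant, least-squares and counting calculations are standard, and agree in substance with those of \citet{ke2026}. We bound the misspecification term as in \citet{zanette2020}.

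\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Step & \citet{ke2026} & This work\\
\midrule
Size of the datasets & Lemmas 7--8 & Lemma~\ref{lem:size}\\
Accuracy of the estimates & Lemmas 9--16 & Lemma~\ref{lem:accuracy}\\
Action values at unfrozen states & Lemmas 17--19, second case of Lemma 20 & not needed\\
Safety of elimination & Lemmas 20--21 & Lemma~\ref{lem:completion}\\
Counting episodes & Lemmas 22--23 & Lemma~\ref{lem:count}, Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The two proofs of the regret bound.}
\label{table:compare}
\end{table}

\section{Preliminaries}

We consider a Markov decision process (MDP) whose state space $\cS$ is a disjoint union of stages $\cS_1,\dots,\cS_H$ and whose action set $\cA$ is finite. Playing $a$ at $s$ yields a freshly drawn reward in $[0,1]$ with mean $r(s,a)$. Each episode starts at a state of $\cS_1$, which may be random or chosen by an adversary who sees the past. A policy is a map $\pi:\cS\to\cA$. We write $Q^\pi(s,a)$ for the expected return from playing $a$ at $s$ and then following $\pi$, and $V^\pi(s)=Q^\pi(s,\pi(s))$. Fix a policy $\pi^*$ that is optimal at every state, with value functions $Q^*$ and $V^*$, and put $\gap(s,a)=V^*(s)-Q^*(s,a)$. For a positive definite matrix $\Sigma$, let $\|x\|_\Sigma^2=x^\top\Sigma x$.

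The learner knows a feature map $\phi:\cS\times\cA\to\R^d$. The assumptions are those of \citet{ke2026}.

\begin{assumption}[Linear $Q^\pi$ Realizability]\label{as:real}
Each policy $\pi$ and stage $h$ admit a vector $\theta_h^\pi$ with $|Q^\pi(s,a)-\langle\phi(s,a),\theta_h^\pi\rangle|\le\kappa$ on $\cS_h\times\cA$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
We always have $\|\phi(s,a)\|_2\le1$ and $\|\theta_h^\pi\|_2\le\sqrt dH$.
\end{assumption}

\begin{assumption}[Deterministic Transitions]\label{as:det}
For $h<H$, each pair in $\cS_h\times\cA$ has a single successor, which lies in $\cS_{h+1}$.
\end{assumption}

If episode $t$ visits $(s_1,a_1),\dots,(s_H,a_H)$, its suboptimality is
\begin{equation}\label{eq:rho}
\rho_t=V^*(s_1)-\sum_{h=1}^Hr(s_h,a_h)=\sum_{h=1}^H\gap(s_h,a_h)\in[0,H].
\end{equation}
The two expressions agree because $Q^*(s_h,a_h)=r(s_h,a_h)+V^*(s_{h+1})$, with $V^*(s_{H+1})=0$. The regret is $\Reg(T)=\sum_{t\le T}\rho_t$. We take $0\le\kappa\le1$, since for larger $\kappa$ the bound to be proved exceeds $HT$.

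\paragraph{Concentration.} Given $\lambda>0$ and vectors $\phi_1,\phi_2,\dots$ of norm at most one, let $\Sigma_k=\lambda I+\sum_{i\le k}\phi_i\phi_i^\top$. The AM--GM inequality for the eigenvalues gives
\begin{equation}\label{eq:det}
\det(\Sigma_k/\lambda)\le\bigl(1+k/(\lambda d)\bigr)^d .
\end{equation}
We use Theorem~1 of \citet{abbasi2011}, which states the following. Let $(\cG_i)_{i\ge0}$ be a filtration, let $\phi_i$ be $\cG_{i-1}$-measurable, and let $\xi_i$ be $\cG_i$-measurable with $\mathbb E[e^{z\xi_i}\mid\cG_{i-1}]\le e^{z^2\sigma^2/2}$ for all $z\in\R$. Then, with probability at least $1-\delta'$,
\begin{equation}\label{eq:selfnorm}
\Bigl\|\sum_{i\le k}\phi_i\xi_i\Bigr\|_{\Sigma_k^{-1}}^2\le\sigma^2\Bigl(\ln\det(\Sigma_k/\lambda)+2\ln\frac1{\delta'}\Bigr)\qquad\text{for all }k\ge0 .
\end{equation}

\section{Warmup: Completing a Partial Policy}\label{sec:warmup}

In this section we isolate the main idea, which involves neither features nor probability. Let $F$ be a set of states. Suppose that each $s\in F$ comes with a set $B(s)$ of candidate actions, an estimate $\widehat Q(s,a)$ for each candidate, and a candidate $\widehat\pi(s)$ with the largest estimate. A \emph{completion} of $\widehat\pi$ is any policy that agrees with $\widehat\pi$ on $F$.

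\begin{lemma}\label{lem:completion}
Suppose that $\pi^*(s)\in B(s)$ and $|\widehat Q(s,a)-Q^\pi(s,a)|\le\Delta$ for all $s\in F$, all $a\in B(s)$ and all completions $\pi$ of $\widehat\pi$. Then for each $s\in F$ the set
\[
B'(s)=\bigl\{a\in B(s):\widehat Q(s,a)\ge\widehat Q(s,\widehat\pi(s))-2H\Delta\bigr\}
\]
contains $\pi^*(s)$, and every $a\in B'(s)$ has $\gap(s,a)\le4H\Delta$.
\end{lemma}

\begin{proof}
Let $\pi$ be the completion that follows $\pi^*$ outside $F$. At \emph{every} state $s$,
\[
V^\pi(s)\ge Q^\pi(s,\pi^*(s))-2\Delta .
\]
Outside $F$ this holds because $\pi(s)=\pi^*(s)$. On $F$ it holds because $\widehat Q(s,\pi(s))\ge\widehat Q(s,\pi^*(s))$ and both estimates are within $\Delta$ of $Q^\pi$.

Put $e(s)=V^*(s)-Q^\pi(s,\pi^*(s))$. This vanishes on $\cS_H$. If $\pi^*$ leads from $s$ to $s'$, then
\[
e(s)=V^*(s')-V^\pi(s')\le e(s')+2\Delta .
\]
Hence $e(s)\le2(H-1)\Delta$ everywhere. Using also $Q^\pi\le Q^*$, we get for $s\in F$ and $a\in B(s)$
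\[
\widehat Q(s,\pi^*(s))\ge V^*(s)-(2H-1)\Delta
\qquad\text{and}\qquad
\widehat Q(s,a)\le Q^*(s,a)+\Delta\le V^*(s)+\Delta .
\]
Taking $a=\widehat\pi(s)$ shows that $\pi^*(s)\in B'(s)$. For $a\in B'(s)$, the same inequalities give
\[
Q^*(s,a)\ge\widehat Q(s,a)-\Delta\ge\widehat Q(s,\pi^*(s))-(2H+1)\Delta\ge V^*(s)-4H\Delta.\qedhere
\]
\end{proof}

The recursion for $e$ is the performance difference argument of \citet{kakade2002}.

\section{Regret of Frozen Policy Iteration}\label{sec:regret}

\subsection{The Algorithm}

Algorithm~\ref{alg:fpi} is Algorithm~2 of \citet{ke2026} in lighter notation. Appendix~\ref{app:notation} gives the translation.

\paragraph{Parameters.} Fix $\delta\in(0,1)$. Let $\lambda=1/H$ and $\overline L=\lfloor\log_2(\sqrt H/\kappa)\rfloor+1$, with $\overline L=\infty$ if $\kappa=0$. For each level $l\ge1$, let
\begin{gather*}
D_l=2d\,4^l\ln\bigl(1+4\cdot16^lH^2\bigr),\qquad
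\beta_l=\sqrt{dH\ln(1+HD_l/d)+2H\ln(2Hl^2/\delta)},\\
\Delta_l=2^{-l}\bigl(\beta_l+\kappa\sqrt{D_l}+\sqrt{dH}\bigr)+\kappa .
\end{gather*}

\paragraph{Datasets.} For each level $l$ and stage $h$ there is a list $\cD_h^{(l)}$ of triples $(s_i,a_i,q_i)$. It starts empty and changes only by appending. When the list is understood, we write $\phi_i=\phi(s_i,a_i)$ and $\Sigma_k=\lambda I+\sum_{i\le k}\phi_i\phi_i^\top$. The prefix of length $k$, which may be empty or the whole list, \emph{covers} $(s,a)$ if $\|\phi(s,a)\|_{\Sigma_k^{-1}}\le2^{-l}$.

\paragraph{Frozen States.} Every state is $0$-frozen and has $\cA^{(1)}(s)=\cA$. For $l\ge1$, a state $s\in\cS_h$ is \emph{$l$-frozen} if it is $(l-1)$-frozen and $\cD_h^{(l)}$ covers $(s,a)$ for all $a\in\cA^{(l)}(s)$. In that case, let $k$ be the length of the shortest prefix that covers all these pairs, and define
\begin{gather*}
Q^{(l)}(s,a)=\Bigl\langle\phi(s,a),\Sigma_k^{-1}\sum_{i\le k}\phi_iq_i\Bigr\rangle,\qquad
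\pi^{(l)}(s)=\argmax_{a\in\cA^{(l)}(s)}Q^{(l)}(s,a),\\
\cA^{(l+1)}(s)=\bigl\{a\in\cA^{(l)}(s):Q^{(l)}(s,a)\ge Q^{(l)}(s,\pi^{(l)}(s))-2H\Delta_l\bigr\}.
\end{gather*}
A fixed order on $\cA$ resolves ties in the maximum.

\begin{algorithm}[htbp]
\caption{Frozen Policy Iteration \citep{ke2026}}\label{alg:fpi}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
  \State $l\gets\min\{t,\overline L\}$ \Comment{$l\gets\overline L$ is also allowed when $\overline L<\infty$}
  \For{$h=1,\dots,H$}
    \State observe $s_h$
    \If{$s_h$ is $l$-frozen}
      \State $a_h\gets\pi^{(l)}(s_h)$
    \Else \Comment{step $h$ is \emph{exploratory}}
      \State $l\gets$ the least $j$ such that $s_h$ is not $j$-frozen
      \State $a_h\gets$ any $a\in\cA^{(l)}(s_h)$ such that $\cD_h^{(l)}$ does not cover $(s_h,a)$
    \EndIf
    \State play $a_h$ and receive $r_h$
  \EndFor
  \If{some step was exploratory and $l<\overline L$}
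    \State append $(s_h,a_h,r_h+\dots+r_H)$ to $\cD_h^{(l)}$, where $h$ is the last exploratory step
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Analysis}

Appending to a list alters none of its existing prefixes, and covered pairs stay covered because $\Sigma_{k+1}\succeq\Sigma_k$. By induction on $l$, an $l$-frozen state therefore stays $l$-frozen, with the same $Q^{(l)}(s,\cdot)$, $\pi^{(l)}(s)$ and $\cA^{(l+1)}(s)$. So these objects need no time index. Let $F_l$ be the set of states that are $l$-frozen at some time during the run. Then $F_{l+1}\subseteq F_l$, and $\pi^{(l)}$ is a partial policy with domain $F_l$.

The first lemma is the usual determinant bound, whose calculation we include in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:size}
The list $\cD_h^{(l)}$ never has more than $D_l$ entries.
\end{lemma}

The next lemma supplies the accuracy that Lemma~\ref{lem:completion} asks for.

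\begin{lemma}\label{lem:accuracy}
There is an event $\mathfrak E$ of probability at least $1-\delta$ on which
\[
|Q^{(l)}(s,a)-Q^\pi(s,a)|\le\Delta_l
\]
for all $l\ge1$, all $s\in F_l$, all $a\in\cA^{(l)}(s)$ and all completions $\pi$ of $\pi^{(l)}$.
\end{lemma}

\begin{proof}
Fix a list $\cD_h^{(l)}$. Write $q_i=m_i+\xi_i$, where $m_i$ is the sum of the mean rewards along the path that produced $q_i$. After $(s_i,a_i)$ this path has no exploratory step, so it stays in $F_l$ and follows $\pi^{(l)}$. Since transitions are deterministic,
\begin{equation}\label{eq:onpolicy}
m_i=Q^\pi(s_i,a_i)\qquad\text{for every completion $\pi$ of $\pi^{(l)}$.}
\end{equation}

\emph{The noise.} Once an exploratory action is chosen, the transitions and the current lists determine whether it is the last of its episode and, if so, the rest of the path. Thus $a_i$ is chosen at a stopping time. Let $\cG_{i-1}$ be the history up to and including this choice, and put $\phi_i=0$ and $\xi_i=0$ if the list never gets an $i$-th entry. Given $\cG_{i-1}$, the noise $\xi_i$ is a sum of at most $H$ independent centered variables in $[-1,1]$. So \eqref{eq:selfnorm} applies with $\sigma^2=H$ and $\delta'=\delta/(2Hl^2)$. With \eqref{eq:det}, it gives
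\[
\Bigl\|\sum_{i\le k}\phi_i\xi_i\Bigr\|_{\Sigma_k^{-1}}\le\beta_l\qquad\text{for all }k\le D_l .
\]
Let $\mathfrak E$ be the event that this holds for every list. It fails with probability at most $\sum_l\delta/(2l^2)<\delta$. The definition of $\mathfrak E$ mentions no completion, so we may choose $\pi$ after seeing the whole run.

\emph{The estimate.} Assume $\mathfrak E$. Take a completion $\pi$ and let $\theta=\theta_h^\pi$. By \eqref{eq:onpolicy}, $q_i=\langle\phi_i,\theta\rangle+b_i+\xi_i$ with $|b_i|\le\kappa$. Take $s\in F_l\cap\cS_h$ and $a\in\cA^{(l)}(s)$, and let $k$ be the prefix length that defines $Q^{(l)}(s,\cdot)$. Lemma~\ref{lem:size} gives $k\le D_l$. With $u=\Sigma_k^{-1}\phi(s,a)$,
\[
Q^{(l)}(s,a)-\langle\phi(s,a),\theta\rangle
=\Bigl\langle u,\sum_{i\le k}\phi_i\xi_i\Bigr\rangle+\sum_{i\le k}\langle u,\phi_i\rangle b_i-\lambda\langle u,\theta\rangle .
\]
The prefix covers $(s,a)$, so $\|u\|_{\Sigma_k}^2=\sum_{i\le k}\langle u,\phi_i\rangle^2+\lambda\|u\|_2^2\le4^{-l}$. By Cauchy--Schwarz, the three terms on the right have absolute values at most $2^{-l}\beta_l$, $2^{-l}\kappa\sqrt{D_l}$ and $2^{-l}\sqrt\lambda\|\theta\|_2\le2^{-l}\sqrt{dH}$. Finally, $\langle\phi(s,a),\theta\rangle$ is within $\kappa$ of $Q^\pi(s,a)$.
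\end{proof}

We can now count the bad episodes at each scale. Put $\varepsilon_0=H$ and $\varepsilon_l=4H^2\Delta_l$ for $l\ge1$.

\begin{lemma}\label{lem:count}
On $\mathfrak E$, for each $1\le l<\overline L$, at most $2HD_l$ episodes have $\rho_t>\varepsilon_l$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:completion} with $(F,B,\widehat Q,\Delta)=(F_j,\cA^{(j)},Q^{(j)},\Delta_j)$ for $j=1,\dots,l$ in turn, so that $B'=\cA^{(j+1)}$. Lemma~\ref{lem:accuracy} provides the accuracy. The hypothesis $\pi^*(s)\in\cA^{(j)}(s)$ is trivial for $j=1$, and afterwards comes from the previous application. We conclude that $\gap(s,a)\le4H\Delta_l$ whenever $s\in F_l$ and $a\in\cA^{(l+1)}(s)$.

The level never rises within an episode, and a pair played at level $j$ has $s\in F_{j-1}$ and $a\in\cA^{(j)}(s)$. These sets shrink as $j$ grows. Hence an episode that ends above level $l$ has $\rho_t\le\varepsilon_l$, by \eqref{eq:rho}. An episode $t>l$ starts above level $l$, so if it ends at a level $j\le l$, it has explored and it appends to a list of level $j$. By Lemma~\ref{lem:size}, at most $l+H\sum_{j\le l}D_j$ episodes have $\rho_t>\varepsilon_l$. This is at most $2HD_l$, since $D_{j+1}\ge4D_j$ and $D_l\ge2l$.
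\end{proof}

Summing over the scales gives Theorem~2 of \citet{ke2026}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:real}--\ref{as:det}, with probability at least $1-\delta$, Algorithm~\ref{alg:fpi} satisfies
\[
\Reg(T)=O\Bigl(\iota^{3/2}\sqrt{d^2H^6T}+\iota^{1/2}\sqrt d\,H^2T\kappa\Bigr)\qquad\text{for all }T\ge1,
\]
where $\iota=\ln(2T/\delta)$ and the implied constant is absolute.
\end{theorem}

\begin{proof}
Assume $\mathfrak E$. If $T<dH$, then $\Reg(T)\le HT\le H\sqrt{dHT}$. Otherwise let $L\ge0$ be the largest integer with $2^L\le\min\{\sqrt{T/(dH)},\sqrt H/\kappa\}$, so that $L<\overline L$. Substituting into the definitions (Appendix~\ref{app:proofs}) gives
\begin{equation}\label{eq:orders}
D_l=O(d\iota4^l)\quad(1\le l\le L),\qquad
\varepsilon_l=O\bigl(\sqrt{dH^5\iota}\,2^{-l}\bigr)\quad(0\le l\le L).
\end{equation}
Charge each episode with $\rho_t>\varepsilon_L$ to the least $l$ such that $\rho_t>\varepsilon_l$. Then $1\le l\le L$ and $\rho_t\le\varepsilon_{l-1}$. By Lemma~\ref{lem:count},
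\[
\Reg(T)\le T\varepsilon_L+\sum_{l=1}^L2HD_l\,\varepsilon_{l-1}
=O\Bigl(\sqrt{dH^5\iota}\,\bigl(T2^{-L}+\iota\,dH2^L\bigr)\Bigr).
\]
The choice of $L$ gives $T2^{-L}\le2\sqrt{dHT}+2T\kappa/\sqrt H$ and $dH2^L\le\sqrt{dHT}$, which proves the bound.
\end{proof}

\paragraph{Time Complexity.} With the initialization $l\gets\min\{t,\overline L\}$, one step scans at most $T$ lists, which hold at most $T$ entries in total. Each prefix costs $|\cA|\poly(d)$ operations. So $T$ episodes take $O(HT^2|\cA|\poly(d))$ operations, as in \citet{ke2026}.

\paragraph{Extension to Uniform-PAC.} Lemma~\ref{lem:count} does not involve $T$, so it also gives a Uniform-PAC bound of the order found by \citet{ke2026}. For $l<\overline L$ we have $\kappa\le\sqrt H2^{-l}$, and hence $\varepsilon_l=\widetilde O(\sqrt{dH^5}\,2^{-l})$. Take any $\varepsilon<H$ with $\varepsilon\ge\varepsilon_{\overline L-1}=\widetilde O(\sqrt dH^2\kappa)$, or any $\varepsilon\in(0,H)$ if $\kappa=0$. The least $l$ with $\varepsilon_l\le\varepsilon$ has $\varepsilon<\varepsilon_{l-1}$, so $4^l=\widetilde O(dH^5/\varepsilon^2)$. On $\mathfrak E$, at most $2HD_l=\widetilde O(d^2H^6/\varepsilon^2)$ episodes therefore have $\rho_t>\varepsilon$.

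\paragraph{Extension to Unknown $\kappa$.} As in linear bandits \citep{takemura2021}, the learner need not know the misspecification. Set $\overline L=\infty$ and replace $\kappa$ by $\sqrt H2^{-l}$ in the definition of $\Delta_l$. Lemma~\ref{lem:size} and \eqref{eq:orders} are unaffected. Lemmas~\ref{lem:accuracy} and~\ref{lem:count} keep their proofs at all levels with $\kappa\le\sqrt H2^{-l}$. The proof of Theorem~\ref{thm:main} uses no other level, so the same regret bound holds.

\section{Discussions and Open Problems}

\paragraph{Dependence on $H$.} Our proof leaves the exponent of $H$ unchanged. One factor $H$ comes from the recursion in Lemma~\ref{lem:completion}, and one from adding the gaps in \eqref{eq:rho}. The noise in a return and the number of lists per level each contribute $\sqrt H$. We do not know how far a different exploration rule could reduce the total.

\paragraph{Stochastic Transitions.} Lemma~\ref{lem:completion} remains true for stochastic transitions, with an expectation over $s'$ in the recursion. The obstacle is Lemma~\ref{lem:accuracy}: keeping only those rollouts that happen to stay among frozen states biases the returns. Our argument does not resolve this case, which \citet{ke2026} pose as an open problem.

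\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Auer(2002)]{auer2002}
P.~Auer.
Using confidence bounds for exploitation-exploration trade-offs. \emph{Journal of Machine Learning Research}, 3:397--422, 2002.

\bibitem[Chu et~al.(2011)]{chu2011}
W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire.
Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.

\bibitem[He et~al.(2021)]{he2021}
J.~He, D.~Zhou, and Q.~Gu.
Uniform-PAC bounds for reinforcement learning with linear function approximation. \emph{NeurIPS}, 2021. arXiv:2106.11612.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Ke et~al.(2026)]{ke2026}
Y.~Ke, Z.~Zhang, and R.~Wang.
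Frozen Policy Iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. \emph{ICLR}, 2026. arXiv:2603.00716.

\bibitem[Lattimore et~al.(2020)]{lattimore2020}
T.~Lattimore, Cs.~Szepesv\'ari, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem[Takemura et~al.(2021)]{takemura2021}
K.~Takemura, S.~Ito, D.~Hatano, H.~Sumita, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi.
A parameter-free algorithm for misspecified linear contextual bandits. \emph{AISTATS}, 2021.

\bibitem[Weisz et~al.(2022)]{weisz2022}
G.~Weisz, A.~Gy\"orgy, T.~Kozuno, and Cs.~Szepesv\'ari.
Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. \emph{NeurIPS}, 2022. arXiv:2210.15755.

\bibitem[Weisz et~al.(2023)]{weisz2023}
G.~Weisz, A.~Gy\"orgy, and Cs.~Szepesv\'ari.
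Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. \emph{NeurIPS}, 2023. arXiv:2310.07811.

\bibitem[Yin et~al.(2022)]{yin2022}
D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c, and Cs.~Szepesv\'ari.
Efficient local planning with linear function approximation. \emph{ALT}, 2022. arXiv:2108.05533.

\bibitem[Zanette et~al.(2020)]{zanette2020}
A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill.
Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020. arXiv:2003.00153.

\bibitem[Zheng(2026)]{zheng2026}
Z.~Zheng.
Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

\end{thebibliography}

\appendix

\section{Missing Calculations in Section~\ref{sec:regret}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Suppose the list has $n$ entries. Each was uncovered when it was appended, so
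\[
\det\Sigma_i/\det\Sigma_{i-1}=1+\|\phi_i\|_{\Sigma_{i-1}^{-1}}^2>1+4^{-l}\ge\exp(4^{-l}/2).
\]
With \eqref{eq:det}, this gives $n\le2d\,4^l\ln(1+Hn/d)$. Since $\ln(1+x)\le\sqrt x$, it follows that $Hn/d\le4\cdot16^lH^2$. Inserting this in the logarithm yields $n\le D_l$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:orders}]
The bound on $\varepsilon_0=H$ is immediate. For $1\le l\le L$ we have $4^lH\le T$, so $D_l\le2d\,4^l\ln(1+4T^2)=O(d\iota4^l)$. Also $HD_l/d\le4T^2$ and $Hl^2\le T$, so $\beta_l=O(\sqrt{dH\iota})$. Finally, $\kappa\le\sqrt H2^{-l}$ gives $\kappa\sqrt{D_l}=O(\sqrt{dH\iota})$. Hence $\Delta_l=O(\sqrt{dH\iota}\,2^{-l})$.
\end{proof}

\section{Relation to the Original Notation}\label{app:notation}

A state $s$ is $l$-frozen at the start of episode $t$ exactly when the indicators $\mathfrak I_t^{(1)}(s),\dots,\mathfrak I_t^{(l)}(s)$ of \citet{ke2026} are all true. In that case our $Q^{(l)}(s,\cdot)$, $\pi^{(l)}(s)$ and $\cA^{(l+1)}(s)$ are their $Q_t^{(l)}(s,\cdot)$, $\pi_t^{(l)}(s)$ and $\cA_t^{(l+1)}(s)$. They also define these objects at the other states, but those values never affect the algorithm's actions. Their pseudocode starts each episode at level $\overline L$, and their discussion of running time substitutes $\min\{t,\overline L\}$. Our proof covers both choices.

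The constants $\lambda$, $D_l$ and $\Delta_l$ are identical to theirs. Their formula for $\overline L$ is printed with a natural logarithm. We read it in base two, because their Lemma~23 uses $2^{-\overline L}\le\kappa/\sqrt H$.

\end{document}
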